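# Optimistic Algorithms for Sequential Tests of Treatment Effects at Any Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive designs for the Average Treatment Effect (ATE) are usually judged by the variance of an estimator, although their purpose is to reach valid conclusions sooner. We study that goal directly, in experiments with covariates, many arms and many stages of treatment. Our main result is a stability inequality for the optimal rate at which evidence can be collected. Given any guess of the environment, we construct a design and an Augmented Inverse Probability Weighting (AIPW) bet that are nearly optimal in *every* environment, up to a multiple of the guess's prediction error under that same design. The multiple does not depend on the horizon, on the numbers of actions and observations, on overlap or on the variances. This yields sequential tests whose expected sample size is instance-optimal, with leading constant one and a finite-sample remainder. The remainder is polynomial even for unrestricted partially observed decision processes. It also shows that the minimax regret against any $N$ strategies in adversarial environments is $\widetilde\Theta(\sqrt{T\log N})$, again with no dependence on the horizon or the number of actions.

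## 1 Introduction

Adapting treatment assignments to accumulating data can make an experiment more informative. For two arms, Neopane, Ramdas and Singh (2025) showed that an optimistic allocation rule, paired with the adaptive AIPW estimator, approaches the smallest possible variance at a logarithmic cumulative cost. They chose this estimator partly because it supports sequential testing. They also asked whether their ideas extend to covariates, to $K$ arms without an extra factor of $K$, and to reinforcement learning.

There is reason to doubt it. When the goal is to maximize reward, competing with $N$ policies costs about $\sqrt{KT\log N}$ in a contextual bandit. With $H$ stages and no structural assumptions, the cost can be exponential in $H$. Learning the best design looks like a problem of the same kind, since the merit of a design depends on parts of the environment that other designs rarely visit.

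We show that learning the best design is much easier. We measure performance by the evidence that an anytime-valid test accumulates, and compare with the best pair of design and test. For this criterion, neither the number of actions nor the horizon contributes to the cost of exploration.

**Contributions.**

1. We prove a dimension-free stability inequality for the optimal rate of evidence (Theorem 5.1). It reduces optimal design to predicting the data that the design itself produces.
2. We give an algorithm, Optimistic Evidence Tracking (`OETrack`), whose expected sample size at level $\delta$ is at most $\big(\log\frac1\delta+\widetilde O(\sqrt{d\log(1/\delta)}+d)\big)/\Gamma$ (Theorem 5.2). Here $\log(1/\delta)/\Gamma$ is the lower bound for all designs and tests, and $d$ is the dimension of a working model. The test remains valid if that model is wrong.
3. Without any model or stationarity, we obtain regret $\widetilde O(\sqrt{T\log N})$ against any $N$ strategies, and we prove a lower bound that matches up to logarithms (Theorems 5.3 and 5.4).

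**Organization.** Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 describes the algorithm, and Section 5 states the guarantees. The appendices contain all proofs.

## 2 Prior and Related Works

Variance-optimal allocation goes back to Neyman (1934). Chernoff (1959) posed the corresponding problem for sequential tests and identified its optimal rate as the value of a game between the design and the null hypothesis.

### 2.1 Prior Work

Hahn et al. (2011), Kato et al. (2020) and Cook et al. (2024) attain the optimal variance asymptotically. Dai et al. (2023) introduced the Neyman regret as a finite-sample criterion. Logarithmic bounds followed in Neopane et al. (2024, 2025) and Noarov et al. (2025), and Chen et al. (2025) found the minimax rate for design-based AIPW estimation. These results concern a single choice between two treatments.

For sequential testing and identification, Chernoff's rate is attainable as $\delta\to0$ in considerable generality (Garivier and Kaufmann, 2016; Degenne and Serré, 2026). Sandoval et al. (2026) attain it by betting when testing a global null over several arms. Those optimality statements fix the instance and take a limit. Our results hold at every $\delta$, with a remainder that has no factor for the number of available experiments. That number is at least exponential in $H$ in our setting.

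The closest adversarial result we know is due to Lomnitz and Feder (2013). They adapt the input distribution of a finite-alphabet channel so as to reach the capacity of the time-averaged channel.

### 2.2 Related Works

Betting on importance-weighted and doubly robust scores is due to Karampatziakis et al. (2021) and Waudby-Smith et al. (2024), who take the design as given. The duality between log-optimal bets and KL projections appears in Honda and Takemura (2010), Grünwald et al. (2024) and Larsson et al. (2025). Our certificates (Appendix A.1) are a version of it for decision trees.

Theorem 5.1 can be read as a bound on a decision-estimation coefficient (Foster et al., 2021). The two reductions that turn it into algorithms are known: estimation-to-decisions from that paper, and exploration-by-optimization (Lattimore and György, 2021; Foster et al., 2022). What is new is the dimension-free bound itself. No such bound holds for reward maximization (Auer et al., 2002; Krishnamurthy et al., 2016).

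## 3 Background

**Problem Setup.** Each experimental unit goes through an episode $z=(o_1,a_1,\dots,o_H,a_H,y)$. The observations $o_i$ and actions $a_i$ lie in finite sets. The outcome $y$ lies in a finite subset of $[0,1]$ that contains $0$. None of our constants depends on the sizes of these sets.

The prefixes of episodes form a tree. The root $\varnothing$ and the prefixes ending in an action are *chance nodes* $n$. The prefixes ending in an observation are *decision nodes* $h$. Complete episodes are *leaves*.

A *flow* is a function $f\ge0$ on nodes such that $f(h)=\sum_af(h,a)$ and $f$ is unchanged from a chance node to its children. Its mass is $|f|=f(\varnothing)$. A *policy* $p$ is a flow of mass one, so $p(u)$ is the product of the action probabilities along $u$. An *environment* $P$ gives each chance node a distribution $P_n$ on its children, and $P(u)$ is the product of these probabilities along $u$. Together they generate the leaf $z$ with probability $P(z)p(z)$, and we write $\mathbb E_{P,p}$ for the expectation. In this representation, policies and environments both form polytopes. No Markov property is assumed.

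Fix a target policy $g$ and a threshold $v\in(0,1)$. We delete the actions that $g$ never takes, so $g>0$. Let $V(P)=\mathbb E_{P,g}[y]$. In round $t$ the algorithm selects a policy and observes an episode $z_t$ from an environment $P_t$, which may depend arbitrarily on the past. The null hypothesis is
$$V(P_t)\le v\quad\text{for all }t .$$

To test whether an ATE $\Delta$ is positive, take $H=1$, $g$ uniform on two arms and $v=\frac12$. Let $y$ be the reward under treatment and one minus the reward under control, so that $V=(1+\Delta)/2$. The same encoding handles multi-arm contrasts, and comparisons of two dynamic regimes that begin with different treatments.

**AIPW Bets.** A *strategy* $\theta=(\lambda,\alpha,p)$ consists of a stake $\lambda\ge0$, a flow $\alpha$ with $|\alpha|=1-\lambda v$, and a policy $p$. Its payoff is
$$E_\theta(z)=\frac{\alpha(z)+\lambda g(z)y}{p(z)} .$$
For positive $\lambda$ and $p$, this equals $1+\lambda(\widehat V-v)$, where $\widehat V=gy/p+(\alpha/p-|\alpha|)/\lambda$ is an importance-weighted outcome plus a mean-zero augmentation.

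We have $\mathbb E_{P,p}E_\theta\le1+\lambda(V(P)-v)$. So for predictable strategies $\theta_t$, the wealth $W_t=\prod_{s\le t}E_{\theta_s}(z_s)$ is a supermartingale under the null. By Ville's inequality, rejecting at
$$\tau=\inf\{t:W_t\ge1/\delta\}$$
is a test of level $\delta$. All our algorithms have this form.

**Optimal Evidence.** Define
$$F(\theta;P)=\mathbb E_{P,p}\log E_\theta,\qquad\Gamma(P)=\max_\theta F(\theta;P).$$
The function $F$ is concave in $\theta$ and linear in $P$. By Jensen's inequality,
$$F(\theta;P)\le\log\big(1+\lambda(V(P)-v)\big)\le\min\{\lambda,\log(1/v)\}.\tag{1}$$
The rate $\Gamma$ is a benchmark for all procedures, whether or not they bet. The following is a form of Chernoff's bound.

**Lemma 3.1.** *Consider any adaptive design and any test that rejects with probability at most $\delta$ whenever $P_t\equiv Q$ and $V(Q)\le v$. Under $P_t\equiv P$, its expected rejection time is at least $\log(1/\delta)/\Gamma(P)$.*

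The Neyman variance appears in this benchmark. For two arms without covariates, with effect $\Delta>0$ and standard deviations $\sigma_0,\sigma_1>0$,
$$\Gamma(P)\ge\frac{\Delta^2}{2(\sigma_0+\sigma_1)^2+4\Delta}.\tag{2}$$
Both facts are proved in Appendix C.

**Notation.** For a flow $f$, let
$$D_f(P\|\bar P)=\sum_nP(n)f(n)\,\mathrm{KL}(P_n\|\bar P_n).$$
This is linear in $f$. When $f$ is a policy, it is the KL divergence between the two laws of an episode. The *empty bet* $\langle p\rangle=(0,p,p)$ follows $p$ and has payoff one. Constants $c,C>0$, and those hidden by $\lesssim$, depend only on $v$. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithmic factors.

## 4 The Optimistic Evidence Tracking Algorithm

### 4.1 Preliminaries

**The difficulty.** Suppose we guess that the environment is $\bar P$ and play its optimal strategy $(\lambda^*,\alpha^*,p^*)$. The policy $p^*$ can all but ignore a branch whose outcomes it believes to be zero. If that belief is wrong, the loss is large and the data do not reveal it. Uniform exploration would reveal it, but at a cost proportional to the number of action sequences.

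**Why a better remedy exists.** A branch matters to the test only through its contribution to the value of $g$, and $g$ has total mass one. A competitor that samples a branch far beyond this contribution cannot gain much there. It also gives up evidence that it could have collected elsewhere. So it should suffice to explore each branch in proportion to its best-case contribution.

Two complications arise. Because evidence is logarithmic in the payoff, a contribution matters more after an episode has started badly. In addition, the true optimal stake may be far larger than $\lambda^*$.

### 4.2 Optimistic Evidence Tracking

**Main Algorithm.** From a guess $\bar P$ and an accuracy $\varepsilon$, we build a strategy $\hat\theta(\bar P,\varepsilon)$ in four steps. Appendix A.3 gives the exact definition.

1. Compute a slightly regularized optimal strategy $(\lambda^*,\alpha^*,p^*)$ for $\bar P$.
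2. Form the *optimistic flow* $m=\alpha^*+2\lambda^*g$, and follow it on a small fraction of episodes.
3. On the other episodes, switch to $m$ partway through, with a probability that increases as the anticipated payoff falls.
4. Reserve a further small fraction of episodes for designs suited to other stakes.

The guesses come from a prior $\nu$ over environments. We require only that $\nu$ give positive mass to the environments with full support.

> **Algorithm 1 (`OETrack`).** For $t=1,2,\dots$:
> 1. Let $\bar P_t$ be the posterior mean of the environment under $\nu$.
> 2. Play $\theta_t=\hat\theta(\bar P_t,\varepsilon/3)$ and observe $z_t$.
> 3. Set $W_t=W_{t-1}E_{\theta_t}(z_t)$, and reject if $W_t\ge1/\delta$.

**Interpretation as Optimism.** The flow $m$ is the numerator of the payoff with every outcome replaced by an upper bound. If the outcomes did take that value, the best policy for this numerator would be proportional to $m$. For the two-arm ATE, its $g$ component pulls the allocation toward $\frac12$, which is the direction favored by Neopane et al. (2025).

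## 5 Results

Our main result says that $\hat\theta$ can be far from optimal only if its own data contradict the guess.

**Theorem 5.1 (Stability).** *Let $\bar P$ have full support and let $\varepsilon\in(0,\frac12]$. The strategy $\hat\theta=\hat\theta(\bar P,\varepsilon)$, with policy $\pi$, has payoffs in $[c\varepsilon^2,C/\varepsilon^2]$. For every environment $P$ and every $\beta\in(0,\frac12]$,*
$$F(\hat\theta;P)\ \ge\ (1-\varepsilon)\Gamma(P)-\beta-\frac C\varepsilon\log^3\!\Big(\frac1{\varepsilon\beta}\Big)\,D_\pi(P\|\bar P).$$

The divergence is taken under $\pi$, which does not depend on $P$. It can be exponentially smaller than the divergence under a policy chosen with knowledge of $P$.

Say that $P$ has *dimension at most* $d\ge1$ under $\nu$ if
$$\nu\{P':P'(z)\ge(1-x)P(z)\text{ for all }z\}\ge x^d\qquad\text{for all }x\in(0,\tfrac12].$$

**Theorem 5.2 (Sample size).** *Let $\varepsilon\in(0,\frac12]$. Suppose $P_t\equiv P$, where $P$ has dimension at most $d$ and $\Gamma=\Gamma(P)>0$. Then `OETrack` satisfies*
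$$\mathbb E\tau\le\frac1{(1-\varepsilon)\Gamma}\left[\log\frac1\delta+\frac{Cd}\varepsilon\log^4\!\Big(2+\frac1{\varepsilon\Gamma}\Big)\right].$$

The choice $\varepsilon=\min\{\frac12,\sqrt{d/\log(1/\delta)}\}$ gives the bound stated in the introduction. The instance enters only through $\Gamma$ and $d$.

As an example, consider partially observed Markov decision processes with $S$ latent states, $K$ actions and at most $O$ values for each observation and outcome. Put a uniform prior on every row of every kernel. Each $P(z)$ is a sum of products of $2H+2$ parameters. A uniform row with $k$ free parameters dominates $(1-x)$ times a given row with probability $x^k$. Hence every such process has dimension $O(H(S^2K+SO)\log(2H))$. No observability condition is needed, although learning a near-optimal reward policy in this class can take exponentially many episodes.

The next result needs neither a model nor stationarity.

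**Theorem 5.3 (Regret).** *Let $\Theta$ be any set of $N\ge2$ strategies, let $T\ge2$ and let $\varepsilon\in(0,\frac12]$. There is a betting algorithm such that, for every adaptively chosen sequence $(P_t)$ and every stopping time $\sigma\le T$,*
$$\mathbb E\log W_\sigma\ \ge\ (1-\varepsilon)\max_{\theta\in\Theta}\mathbb E\sum_{t\le\sigma}F(\theta;P_t)-\frac C\varepsilon\log^3(T/\varepsilon)\log N .$$

By (1), the sum is at most $T\log(1/v)$. Tuning $\varepsilon$ therefore gives regret $\widetilde O(\sqrt{T\log N})$. This rate is optimal up to logarithms, even for stationary data and for procedures that need only be valid under stationary nulls.

**Theorem 5.4 (Lower bound).** *Let $S\ge1$, $T\ge8S$ and $K=\lceil\sqrt{8T/S}\rceil$. There is a problem with $H=1$ and $v=\frac12$, and there are $N=K^S$ pairs $(P^i,\theta^i)$, with the following property. For every adaptive design and every statistic $W_T\ge0$ with mean at most one under all stationary nulls, some $i$ satisfies*
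$$T\,F(\theta^i;P^i)-\mathbb E_{P^i}\log W_T\ \ge\ \frac{\sqrt{ST}}{13}=\frac1{13}\sqrt{\frac{T\log N}{\log K}} .$$

**Comparison with `OPTrack`.** The Neyman regret bound of Neopane et al. (2025) grows with the inverse square of the smaller Neyman probability. They expect their analysis to lose a factor of $K$ with $K$ arms. Our bounds have neither dependence, and they allow covariates and multiple stages. Our criterion is different, so we do not claim a bound on their Neyman regret. Inequality (2) shows how the variance they target enters our sample size.

## 6 Conclusion

An experiment can learn its own optimal design for a sequential test at a cost governed by the complexity of a model or a strategy class. There is no additional charge for exploring actions or stages.

### 6.1 Future Work

Our results are statistical. The algorithms solve convex programs over the whole tree of histories, and we have neither optimized constants nor run simulations. Efficient versions for structured models are the natural next step. Our tests are also valid against all history-dependent nulls. A test that may assume a Markov null can be faster, and its finite-sample cost is a separate question.

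## 7 Impact Statement

This work is theoretical. It may help to shorten multi-stage clinical trials and online experiments while retaining control of false positives.

## Appendix A: Analysis of Optimistic Evidence Tracking

**Preliminaries.** We write $\psi(w)=w-1-\log w$ and use the elementary facts (B1)–(B4) of Appendix B. Fix $\bar P$ with full support and $\varepsilon\in(0,1]$. Put $L=\log(2e/\varepsilon)$ and $D_f=D_f(P\|\bar P)$.

Call a strategy *$\varepsilon$-safe* if $\alpha\ge\varepsilon\lambda g$. Every strategy $\theta$ has the safe version $\theta^\varepsilon=(\theta+\varepsilon\lambda\langle g\rangle)/(1+\varepsilon\lambda)$. By concavity,
$$F(\theta;P)\le(1+\varepsilon\lambda)F(\theta^\varepsilon;P).\tag{3}$$

Moving $\varepsilon\lambda g$ out of $\alpha$ identifies the safe strategies with all strategies of the *shifted problem*, which has outcomes $y+\varepsilon$ and threshold $v+\varepsilon$. Sections A.1 and A.2 work in the shifted problem, so there $y\in[\varepsilon,2]$. We also use the formula for $F$ on triples $(\lambda,\alpha,p)$ in which $\alpha$ has arbitrary mass.

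Attach to every chance node an extra leaf with $y=0$, called a *cemetery*. The original nodes are called *real*. Both $P$ and $\bar P$ give cemeteries probability zero. For an environment $Q$ on the extended tree, let $V^Q(u)=\mathbb E_{Q,g}[y\mid u]$.

### A.1 Certificates

A *certificate* consists of a stake $\lambda^*>0$, a flow $\alpha^*$, a positive policy $p^*$, an environment $Q$ on the extended tree and a number $J_0$. With $q^*=\alpha^*+\lambda^*gy$, they must satisfy
$$Qq^*=\bar Pp^*\ \text{ on all leaves},\qquad D_p(\bar P\|Q)=J_0\ \text{ for all policies }p.\tag{4}$$
Summing the first identity gives $|\alpha^*|+\lambda^*V^Q(\varnothing)=1$.

**Lemma A.1.** *Let $\bar\Gamma$ be the maximum of $F(\cdot\,;\bar P)$ in the shifted problem.*

*(a) If $\bar\Gamma>0$, a maximizer extends to a certificate with $J_0=\bar\Gamma$ and $V^Q(\varnothing)=v+\varepsilon$.*

*(b) Fix $0<\lambda<1/(v+\varepsilon)$. Let $(\lambda,\alpha,p)$ be optimal among strategies with this stake, with value $\Gamma_\lambda$. For some $s_0>0$, the triple $(s_0\lambda,s_0\alpha,p)$ extends to a certificate with*
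$$J_0=\Gamma_\lambda+\log s_0,\qquad1/s_0=1+\lambda(V^Q(\varnothing)-v-\varepsilon).$$

*Proof.* In either case let $(\lambda,\alpha,p)$ be the maximizer and $E$ its payoff. The stake is positive, by (1) in case (a), so the numerator of $E$ is positive on real leaves. Since $-x\log x$ has infinite slope at zero, $p$ is positive. The first-order condition in $p$ then says that $\mathbb E_{\bar P,p'}\log E$ is the same for all policies $p'$.

Define $s$ on real nodes by backward induction:
$$s(z)=1/E(z),\qquad s(n)=\sum_o\bar P_n(o)s(n,o),\qquad s(h)=\max_as(h,a).$$
The first-order condition in $\alpha$ says that $\alpha$ maximizes $\sum_z\bar P\alpha/E$ among flows of its mass. Hence $\alpha(h,a)=0$ whenever $s(h,a)<s(h)$.

In case (b), put $s_0=s(\varnothing)$. In case (a), put $s_0=1$. In that case optimality gives $\sum_z\bar Pq/E\le1$ for every feasible numerator $q$, with equality at the maximizer. Taking zero stake shows $s(\varnothing)\le1$. If $\alpha\ne0$, the optimal numerator is a convex combination of the feasible numerators $\alpha/|\alpha|$ and $gy/(v+\varepsilon)$, so $s(\varnothing)=1$.

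Set $Q=\bar Ps/s_0$ on decision nodes and real leaves, $Q(h,a)=Q(h)$ and $Q(\varnothing)=1$. Send the mass left over at each chance node to its cemetery. This mass is nonnegative, and it is positive only where $\alpha=0$. So (4) holds for the triple scaled by $s_0$. Summing its first identity gives the formulas involving $V^Q(\varnothing)$. ∎

Fix a certificate with $\lambda^*\le1/v$. Let $m=\alpha^*+2\lambda^*g$, so that $1\le|m|\lesssim1$. For a real node $u$, put $q^*(u)=\alpha^*(u)+\lambda^*g(u)V^Q(u)$ and define
$$M(u)=\frac{\bar P(u)}{Q(u)}=\frac{q^*(u)}{p^*(u)},\qquad X(u)=\mathbb E_{\bar P,p}[\log M(z)\mid u],\qquad J(u)=X(u)-\log M(u).$$
The two forms of $M$ agree by summing (4) over the leaves below $u$.

Applying (4) to policies that agree with $p^*$ except below $u$ shows that $X(u)$ does not depend on $p$. Thus $X$ is a martingale under $\bar P$ and any policy, and actions change neither $X$ nor $M$. The quantity $J(u)\ge0$ is the KL divergence between $\bar P$ and $Q$ over the rest of the episode, and $J(\varnothing)=J_0$. Moreover,
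$$J(n)=\mathrm{KL}(\bar P_n\|Q_n)+\sum_o\bar P_n(o)J(n,o),\tag{5}$$
so $J$ is a supermartingale under $\bar P$ and any policy.

**Lemma A.2.** *For every real node $u$,*
$$\frac\varepsilon2\,\frac{m(u)}{p^*(u)}\le e^{X(u)}\le\frac{m(u)}{p^*(u)}.\tag{6}$$
*Let $f=p^*+m/M(u)$, and let $I(u)=\sum_nP(n\mid u)f(n)\mathrm{KL}(P_n\|\bar P_n)$, summed over the subtree of $u$. Then*
$$\frac{\lambda^*g(u)}{M(u)}\big(V^P(u)-V^Q(u)\big)\le10\,\frac{m(u)}{M(u)}J(u)+4I(u).\tag{7}$$

*Proof.* On real leaves, $\frac\varepsilon2m\le q^*\le m$. Jensen's inequality for $M(z)$ under $p^*$ gives the upper bound in (6). Jensen's inequality for $1/M(z)$ under the policy $m/|m|$ gives the lower bound.

For (7), condition $P$, $\bar P$ and $Q$ on $u$, and sum over the leaves below $u$. With $\xi=q^*/M(u)-p^*$, the left side equals $\sum(P-Q)\xi$. We have $|\xi|\le f$ and $P-Q=(\sqrt P-\sqrt Q)^2+2\sqrt Q(\sqrt P-\sqrt Q)$. Therefore
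$$\sum(P-Q)\xi\le2\sum f(\sqrt P-\sqrt Q)^2+\sum Q\xi^2/f .$$
By the triangle inequality through $\bar P$ and (B2), the first term is at most $4I(u)+4f(u)J(u)$.

By (4), $Q\xi=(\bar P-Q)p^*$ and $Qf\ge(\bar P+Q)p^*$. So the second term is at most
$$\sum p^*\frac{(\bar P-Q)^2}{\bar P+Q}\le2p^*(u)J(u).$$
Finally, $p^*(u)\le m(u)/M(u)$. ∎

### A.2 Stability for Comparable Stakes

**Proposition A.3.** *Fix $\bar\zeta\ge1$, on which constants may also depend. There is a policy $\pi^\circ$ such that:*

*(i) $F((\lambda^*,\alpha^*,\pi^\circ);\bar P)\ge(1-C\varepsilon L)J_0$.*

*(ii) For every $P$ and every triple $\theta=(\lambda,\alpha,p)$ with $\lambda\le\bar\zeta\lambda^*$,*
$$F(\theta;P)\le\Big(1+\frac\varepsilon2\Big)J_0+\big(|\alpha|+\lambda V^Q(\varnothing)-1\big)+CD_m+\frac{CL^2}\varepsilon D_{\pi^\circ}.$$

*Proof.*

**Step 1: extreme nodes.** Let $\varepsilon_1=c_1\varepsilon^3$, with $c_1$ small. Let $\mathcal E$ consist of the first decision nodes along paths at which $M\le\varepsilon_1$ or $X\ge\log(1/\varepsilon_1)$. By (6), $X(\varnothing)\lesssim1$ and each step changes $X$ by at most $L$. So $X\le2\log(1/\varepsilon_1)$ on $\mathcal E$.

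At nodes of $\mathcal E$ with $M\le\varepsilon_1$,
$$\bar P(1+J)=QM\big(1+X+\log(1/M)\big)\lesssim\varepsilon_1\log(1/\varepsilon_1)\,Q .$$
The total $Qp^*$-mass of these nodes is $\lesssim J_0$ by (B3).

At the other nodes of $\mathcal E$, we have $J\lesssim\log(1/\varepsilon_1)$, and $p^*\le\varepsilon_1m$ by (6). Each of them has $M\ge e$ or $J\ge1$. Their total $\bar Pm$-mass is therefore $\lesssim J_0$, by (B3) and Markov's inequality for $J$.

We can thus fix $c_1$ so that
$$\sum_{u\in\mathcal E}\bar P(u)p^*(u)(1+J(u))\le\frac{\varepsilon^2}{100\bar\zeta}J_0.\tag{8}$$
From now on $\log(1/\varepsilon_1)\lesssim L$. At every chance node with no ancestor in $\mathcal E$,
$$|X|,\ |\log M|,\ J\ \lesssim L.\tag{9}$$

**Step 2: the policy, and proof of (i).** Let $\bar k=\lceil\log(1/\varepsilon_1)\rceil$. For $1\le k\le\bar k$, let $\pi_k$ follow $p^*$ until the first decision node $u$ with $X(u)\le-k$. At that node it switches to $m$ for the rest of the episode with probability
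$$\varphi(u)=\frac\varepsilon2\,e^k\,\frac{m(u)}{p^*(u)},$$
and otherwise continues with $p^*$. By (6), $\varphi(u)\le1$. Below $u$ we have $\pi_k\ge\frac\varepsilon2e^km$. Set
$$\pi^\circ=\frac12p^*+\frac1{2\bar k}\sum_{k=1}^{\bar k}\pi_k.$$

If the switch were certain, every log-payoff below $u$ would be at least $\log\big(\frac\varepsilon2m(u)/p^*(u)\big)\ge X(u)-L$. By concavity, using $\pi_k$ in place of $p^*$ therefore loses at most
$$L\sum_u\bar P(u)p^*(u)\varphi(u)\le\frac{\varepsilon L}2\sum_uQ(u)m(u)\lesssim\varepsilon LJ_0 .$$
Here we used $M(u)\le e^{-k}$ and (B3). Concavity now gives (i).

**Step 3: stopping the competitor.** Put $B(u)=m(u)e^{-X(u)}$, so that $p^*\le B\le2p^*/\varepsilon$. Let $C_1=80e\bar\zeta$. Stop an episode at the first node $\sigma$ that is one of the following:

- a leaf;
- a node of $\mathcal E$;
- a chance node with $p\ge C_1B$.

Let $\mathcal O$ be the set of stopping nodes of the last kind. At chance nodes before $\sigma$ we have $p\le2C_1p^*/\varepsilon$. So the divergence $\mathcal K$ from the law of the stopped episode under $(P,p)$ to its law under $(\bar P,p)$ satisfies
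$$\mathcal K\lesssim D_{p^*}/\varepsilon.\tag{10}$$

Let $q(u)=\alpha(u)+\lambda g(u)V^Q(u)$. On real nodes with $p>0$, define
$$Z=\frac{Qq}{\bar Pp},\qquad\tilde Z=\frac{1+Z}2.$$
Note that $Z\le\tilde Z^2$ and $1\le4\tilde Z^2$. By Jensen's inequality,
$$\mathbb E_{P,p}[\log E_\theta\mid u]\le\log\frac{\alpha+\lambda gV^P}{p}\le X+\log\Big(Ze^{-J}+\frac{\bar\zeta B}p\Big),\tag{11}$$
with everything evaluated at $u$. We bound the excess of the left side over $X+2\log\tilde Z$ at each kind of stopping node.

- At a leaf, $\log E_\theta=X+\log Z$, so the excess is at most $0$.
- On $\mathcal E$, (11) bounds it by $4\bar\zeta B/p$.
- On $\mathcal O$ with $J>1$, (11) bounds it by $\log(e^{-1}+4\bar\zeta/C_1)\le-\frac12$.
- On $\mathcal O$ with $J\le1$, the middle term of (11) is at most $X-J+\log(Z+w)$, where $w=\lambda g(V^P-V^Q)_+/(pM)$. Since $m/M\le eB$, (7) gives $4w\le J/2+16\bar\zeta I/p$. So the excess is at most $-J/2+16\bar\zeta I/p$.

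The $\mathcal E$ terms contribute at most $(8\bar\zeta/\varepsilon)\Pr_{P,p^*}(\mathcal E)$ in total. By (B4) and (8), this is at most $\varepsilon J_0/8+CD_{p^*}/\varepsilon$.

In the last case, the flow defining $I(u)$ satisfies $f\le p^*+e^{1-X(u)}m$. Let $k=\lfloor-X(u)\rfloor$, which is at most $\bar k$. If $k\le0$, then $f\lesssim p^*+m$. Otherwise $f\lesssim p^*+\pi_k/\varepsilon$ on the subtree of $u$, by Step 2. These subtrees are disjoint, so
$$\sum_uP(u)I(u)\lesssim D_m+(L/\varepsilon)D_{\pi^\circ}.$$

With $Y=\min\{J(\sigma),1\}\mathbf 1\{\sigma\in\mathcal O\}$, we have shown
$$F(\theta;P)\le\mathbb E_{P,p}\Big[X(\sigma)+2\log\tilde Z(\sigma)-\frac Y2\Big]+\frac{\varepsilon J_0}8+CD_m+\frac{CL}\varepsilon D_{\pi^\circ}.\tag{12}$$

**Step 4: two sources of slack.** Write $\mu=\bar Pp$ and $R=(\mu+Qq)/2$. Both are measures on the leaves of the extended tree, and $\tilde Z$ is the ratio of their node masses. Define
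$$\Sigma_1=\tilde Z(\varnothing)-1-\mathbb E_\mu\log\tilde Z(\sigma),\qquad\Sigma_2=\mathbb E_\mu Y .$$
By the chain rule, $\Sigma_1$ equals $\psi(\tilde Z(\varnothing))$ plus the expected sum of the one-step divergences from $\mu$ to $R$ before $\sigma$. Also, $\tilde Z$ is a $\mu$-supermartingale. Writing $R_n$ for the conditional law of $R$ at $n$, we obtain, for any stopping time $\sigma'\le\sigma$,
$$\Sigma_1\ge\mathbb E_\mu\sum_{n<\sigma}\mathrm{KL}(\bar P_n\|R_n),\qquad\Sigma_1\ge\mathbb E_\mu\psi(\tilde Z(\sigma')).\tag{13}$$

Let $r=\tilde Z(\varnothing)-\mathbb E_\mu\tilde Z(\sigma)\ge0$, so that $\Sigma_1=r+\mathbb E_\mu\psi(\tilde Z(\sigma))$. The Donsker–Varadhan inequality for $\frac12\log\tilde Z(\sigma)$ gives
$$\begin{aligned}\mathbb E_{P,p}[2\log\tilde Z(\sigma)]&\le4\mathcal K+4\big(\mathbb E_\mu\tilde Z(\sigma)^{1/2}-1\big)\\&=4\mathcal K+Z(\varnothing)-1-2r-2\,\mathbb E_\mu\big(\tilde Z(\sigma)^{1/2}-1\big)^2 .\end{aligned}$$
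Since $\tilde Z\ge\frac12$, (B2) bounds the last two terms by $-c\Sigma_1$. Also $\mathbb E_{P,p}Y\ge\Sigma_2/2-2\mathcal K$ by (B4). Hence, for a constant $c_2>0$,
$$\mathbb E_{P,p}\Big[2\log\tilde Z(\sigma)-\frac Y2\Big]\le Z(\varnothing)-1-c_2(\Sigma_1+\Sigma_2)+5\mathcal K.\tag{14}$$

**Step 5: oversampling creates slack.** Let $\sigma_1$ be the first chance node with $p\ge8\bar\zeta p^*$, or $\sigma$ if that comes first. Put $\mathcal J=\mathbb E_\mu[J(\sigma_1);\sigma_1<\sigma]$. We claim that
$$\mathcal J\lesssim L(\Sigma_1+\Sigma_2)+\varepsilon J_0.\tag{15}$$

Let $\sigma'$ be the first chance node from $\sigma_1$ onward at which $p<4\bar\zeta p^*$ or $Z<\frac12$, or $\sigma$ if that comes first. By (5),
$$\mathcal J=\mathbb E_\mu\sum_{\sigma_1\le n<\sigma'}\mathrm{KL}(\bar P_n\|Q_n)+\mathbb E_\mu[J(\sigma');\sigma_1<\sigma].\tag{16}$$

Put $\zeta=\lambda/\lambda^*$. By (4),
$$Qq=Q(\alpha-\zeta\alpha^*)+\zeta\bar Pp^*.$$
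Flows are unchanged across a chance node, so this identity gives
$$R_n=(1-\omega)\bar P_n+\omega Q_n,\qquad\omega=\frac{Z(n)-\zeta p^*(n)/p(n)}{1+Z(n)} .$$
For $\sigma_1\le n<\sigma'$ we have $\omega\in[\frac16,1]$. Pointwise,
$$\big(\sqrt{\bar P_n}-\sqrt{R_n}\big)^2\ge\frac{\omega^2}4\big(\sqrt{\bar P_n}-\sqrt{Q_n}\big)^2 .$$
Moreover, $\bar P_n(o)/Q_n(o)\le e^{X(n,o)}/M(n)\le e^{CL}$. So (B2) yields $\mathrm{KL}(\bar P_n\|Q_n)\lesssim L\,\mathrm{KL}(\bar P_n\|R_n)$. By (13), the first term of (16) is $\lesssim L\Sigma_1$.

Leaves contribute nothing to the second term of (16). There are four other cases.

- Nodes $\sigma'<\sigma$ with $p<4\bar\zeta p^*$ contribute at most $4\bar\zeta$ times the sum of $\bar Pp^*J$ over them. As $J$ is a supermartingale under $(\bar P,p^*)$, this sum is at most the same sum over the nodes $\sigma_1<\sigma$. There $p^*\le p/(8\bar\zeta)$, so the contribution is at most $\mathcal J/2$.
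- Nodes $\sigma'<\sigma$ with $Z<\frac12$ have $\mu$-probability $\lesssim\Sigma_1$ by (13). By (9) they contribute $\lesssim L\Sigma_1$.
- Nodes $\sigma'=\sigma\in\mathcal O$ contribute $\lesssim L\Sigma_2$, by (9).
- Nodes $\sigma'=\sigma\in\mathcal E$ inherit $p\le2C_1p^*/\varepsilon$ from their parents. By (8) they contribute $\lesssim\varepsilon J_0$.

Rearranging (16) proves (15).

**Step 6: changing measure for $X$.** We have $|X|\lesssim L$ up to and including $\sigma$. Let $u$ be a chance node before $\sigma$, and let $\sigma''$ be a stopping time between $u$ and $\sigma$. Then
$$X(\sigma'')-\log M(u)=\log\frac{M(\sigma'')}{M(u)}+J(\sigma'')$$
has absolute value $\lesssim L$. By (B1), its square is $\lesssim L\big[\psi(M(u)/M(\sigma''))+J(\sigma'')\big]$. Since $1/M$ is a $\mu$-supermartingale, the bracket has conditional mean at most $J(u)$. Thus $\mathrm{Var}_\mu(X(\sigma'')\mid u)\lesssim LJ(u)$. In particular,
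$$\mathrm{Var}_\mu X(\sigma_1)\lesssim LJ_0,\qquad\mathrm{Var}_\mu\big(X(\sigma)-X(\sigma_1)\big)\lesssim L\mathcal J .$$

Before $\sigma_1$ we have $p<8\bar\zeta p^*$, so the episode stopped at $\sigma_1$ has divergence $\lesssim D_{p^*}$. Applying (B4) with $\eta=c\varepsilon/L$ gives
$$\mathbb E_{P,p}X(\sigma_1)\le J_0+\frac{\varepsilon J_0}8+\frac{CL}\varepsilon D_{p^*}.\tag{17}$$
Applying (B4) with $\eta=c/L^2$, together with (10) and (15), gives
$$\mathbb E_{P,p}[X(\sigma)-X(\sigma_1)]\le c_2(\Sigma_1+\Sigma_2)+\frac{\varepsilon J_0}8+\frac{CL^2}\varepsilon D_{p^*}.\tag{18}$$

Insert (14), (17) and (18) into (12). The terms $c_2(\Sigma_1+\Sigma_2)$ cancel. Since $Z(\varnothing)=|\alpha|+\lambda V^Q(\varnothing)$ and $D_{p^*}\le2D_{\pi^\circ}$, part (ii) follows from (10). ∎

### A.3 Proof of Theorem 5.1

We use an internal accuracy $\varepsilon$ below a small constant, and rescale it at the end. Let $\bar\Gamma\ge0$ be the maximum of $F(\cdot\,;\bar P)$ over $\varepsilon$-safe strategies.

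**Construction.** For $j\ge1$, apply Lemma A.1(b) with shift $1$ and stake $\lambda_j=2^{-j}/(v+1)$. Denote the results by $\Gamma_j,J_j,Q_j,s_j,m_j$, and write $1/s_j=1+b_j$. Then
$$1+b_j\in[\tfrac12,2],\qquad\Gamma_j=J_j+\log(1+b_j)\le\bar\Gamma .$$
Let $\pi_j^\circ$ be the policy of Proposition A.3 for this certificate, with accuracy $1$ and $\bar\zeta=4$. Define the policy
$$\pi'=\sum_{j\ge1}\frac1{2j(j+1)}\Big(\pi_j^\circ+\frac{m_j}{|m_j|}\Big).$$

If $\bar\Gamma=0$, set $\hat\theta=\langle\pi'\rangle$. Otherwise take the certificate of Lemma A.1(a) with shift $\varepsilon$. Take $\pi^\circ$ from Proposition A.3, with the constant $\bar\zeta$ determined in Case 2 below. Set
$$\hat\theta=(1-3\varepsilon)(\lambda^*,\alpha^*,\pi^\circ)+\varepsilon\langle\pi^\circ\rangle+\varepsilon\langle m/|m|\rangle+\varepsilon\langle\pi'\rangle,$$
viewed as an $\varepsilon$-safe strategy. Since $q^*\le m$, its payoffs lie in $[\varepsilon,C/\varepsilon]$. Let $\pi$ be its policy.

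**Upper bound on $\Gamma(P)$.** We claim that
$$\Gamma(P)\le\beta+(1+C\varepsilon)\bar\Gamma+\frac C\varepsilon\big(L^2+\log^2(1/\beta)\big)D_\pi.\tag{19}$$
Assume $\Gamma(P)>\beta$, and let $\theta$ be optimal for $P$. Its stake satisfies $\beta<\lambda\le1/v$ by (1). Its $1$-safe version $\theta^1$ has stake $\lambda/(1+\lambda)=\zeta\lambda_j$, for some $\zeta\in[2,4)$ and some $1\le j\lesssim\log(1/\beta)$.

*Case 1: $J_j\ge8\bar\Gamma$.* Apply Proposition A.3(ii) for the $j$th certificate to $\theta^1$, with its numerator multiplied by $s_j$. This gives
$$F(\theta^1;P)\le\Gamma_j+\frac{J_j}2+(\zeta-1)\frac{b_j}{1+b_j}+C\big(D_{m_j}+D_{\pi^\circ_j}\big).$$
We have $b_j/(1+b_j)\le\log(1+b_j)=\Gamma_j-J_j$. So the first three terms sum to at most $4\bar\Gamma-J_j/2\le0$. The last term is $\lesssim j^2D_\pi/\varepsilon$. By (3), inequality (19) holds.

*Case 2: $J_j<8\bar\Gamma$.* Now $\bar\Gamma>0$. Put $\bar\Delta=V(\bar P)-v$. By (1), $\bar\Gamma\le\lambda^*\bar\Delta$, and in particular $\bar\Delta>0$.

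Apply (7) for the $j$th certificate at the root, with $\bar P$ in place of $P$. It gives $\lambda_j\bar\Delta-b_j\lesssim J_j$. Also $b_j\le e^{\bar\Gamma}-1\lesssim\bar\Gamma$. Hence
$$\lambda_j\bar\Delta\lesssim\bar\Gamma\le\lambda^*\bar\Delta .$$
It follows that $\lambda\le\bar\zeta\lambda^*$ for a constant $\bar\zeta\ge1$ depending only on $v$. This is the constant used in the construction.

Now apply Proposition A.3(ii) for the main certificate to $\theta^\varepsilon$. The term $|\alpha|+\lambda V^Q(\varnothing)-1$ vanishes, because $V^Q(\varnothing)=v+\varepsilon$. With (3), this proves (19).

**Lower bound on $F(\hat\theta;P)$.** We claim that
$$F(\hat\theta;P)\ge(1-C\varepsilon L)\bar\Gamma-\frac{CL}\varepsilon D_\pi.\tag{20}$$
This is immediate if $\bar\Gamma=0$. Otherwise, Proposition A.3(i) and concavity give $F(\hat\theta;\bar P)\ge(1-C\varepsilon L)\bar\Gamma\ge0$.

Let $E$ be the payoff of $\hat\theta$. Since $|\log E|\lesssim L$, (B1) gives
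$$\log^2E\lesssim L\big[\psi(E/M)+\psi(1/M)\big].$$
Under $(\bar P,\pi)$, both $E/M$ and $1/M$ have mean at most one, while $\log M$ has mean $\bar\Gamma$. So each $\psi$ term has mean at most $\bar\Gamma$. Applying (B4) to $-\log E$ with $\eta=c\varepsilon/L$ proves (20).

Combining (19) and (20),
$$F(\hat\theta;P)\ge(1-C\varepsilon L)\Gamma(P)-\beta-\frac C\varepsilon\big(L^2+\log^2(1/\beta)\big)D_\pi .$$
For a requested accuracy $\varepsilon'$, take $\varepsilon=c\varepsilon'/\log(1/\varepsilon')$ with $c$ small enough that $C\varepsilon L\le\varepsilon'$. ∎

### A.4 Proof of Theorem 5.2

Let $\sigma=\min\{\tau,T\}$ and $\bar t=\mathbb E\sigma$. By Bayes' rule, for every $x\le\frac12$,
$$\prod_{t\le\sigma}\bar P_t(z_t)=\int\prod_{t\le\sigma}P'(z_t)\,d\nu(P')\ge x^d(1-x)^\sigma\prod_{t\le\sigma}P(z_t).$$
Take logarithms and use optional stopping. With $\pi_t$ the policy of round $t$, we obtain
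$$\mathbb E\sum_{t\le\sigma}D_{\pi_t}(P\|\bar P_t)\le d\log(1/x)+2x\bar t .$$

Take $\beta=\min\{\varepsilon\Gamma/3,\frac12\}$ and $\ell=\log(2+1/(\varepsilon\Gamma))$. Theorem 5.1 holds with multiplier $\Lambda=C\ell^3/\varepsilon$. Since $W_\sigma\le C/(\varepsilon^2\delta)$,
$$\log\frac C{\varepsilon^2\delta}\ge\mathbb E\sum_{t\le\sigma}F(\theta_t;P)\ge\Big(1-\frac{2\varepsilon}3\Big)\Gamma\bar t-\Lambda\Big(d\log\frac1x+2x\bar t\Big).$$
Choose $x=\min\{\varepsilon\Gamma/(6\Lambda),\frac12\}$, so that $\log(1/x)\lesssim\ell$. Rearrange and let $T\to\infty$. ∎

### A.5 Proof of Theorem 5.3

We use the exploration-by-optimization argument. Define $\varepsilon'$ by $(1-\varepsilon')^2=1-\varepsilon$. Replace each $\theta=(\lambda,\alpha,p)\in\Theta$ by $(1-\varepsilon')\theta+\varepsilon'\langle p\rangle$. The new strategy has finite growth, at least $(1-\varepsilon')F(\theta;P)$. Let $\Lambda$ be the multiplier of Theorem 5.1 for $\varepsilon'$ and $\beta=1/T$.

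Fix a positive distribution $\rho$ on $\Theta$. A *move* consists of a strategy $\hat\theta$ with policy $\pi$, together with numbers $r(\theta,z)\ge0$ satisfying $\sum_\theta r(\theta,z)=\pi(z)$. Moves form a compact convex set. Define
$$\Psi(\theta,P)=F(\hat\theta;P)-(1-\varepsilon')F(\theta;P)+\frac1T+\Lambda\sum_zP(z)\pi(z)\log\frac{r(\theta,z)}{\pi(z)\rho(\theta)} .$$
This is linear in $P$. As a function of the move, it is concave, upper semicontinuous and bounded above.

We claim that some move has $\Psi(\theta,P)\ge0$ for all $(\theta,P)$. It suffices to consider the finitely many pairs in which $P$ is a vertex of the polytope of environments. The real vectors dominated by $\Psi$ for some move form a nonempty closed convex set that is bounded above. If this set excluded zero, strict separation would give a distribution $\mu$ on pairs with $\max_{\text{moves}}\mathbb E_\mu\Psi<0$. After a small perturbation, $\mu$ may be taken positive.

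Given such a $\mu$, put $\bar P=\mathbb E_\mu P$, which has full support, and $P^\theta=\mathbb E_\mu[P\mid\theta]$. Choose $\hat\theta=\hat\theta(\bar P,\varepsilon')$ and $r(\theta,z)=\pi(z)\mu(\theta)P^\theta(z)/\bar P(z)$. The last term of $\Psi$ then has mean
$$\Lambda\Big(\mathbb E_\mu D_\pi(P^\theta\|\bar P)+\sum_\theta\mu(\theta)\log\frac{\mu(\theta)}{\rho(\theta)}\Big).$$
Applying Theorem 5.1 to each $P^\theta$, and using $F(\theta;P^\theta)\le\Gamma(P^\theta)$, gives $\mathbb E_\mu\Psi\ge0$. This contradiction proves the claim.

The algorithm starts with $\rho_1$ uniform. In round $t$ it plays such a move for $\rho_t$ and sets $\rho_{t+1}(\theta)=r(\theta,z_t)/\pi(z_t)$. This is positive because $\Psi\ge0$. For each $\theta$, sum the inequalities $\Psi(\theta,P_t)\ge0$ over $t\le\sigma$ and take expectations. The last terms telescope to
$$\Lambda\,\mathbb E\log\frac{\rho_{\sigma+1}(\theta)}{\rho_1(\theta)}\le\Lambda\log N,$$
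which gives the theorem. ∎

## Appendix B: Concentration Results

The following standard facts are used above.

**(B1)** For $w,b>0$, we have $\min\{|\log w|,b\}^2\le(2+b)\psi(w)$.

This follows from $e^x-1-x\ge x^2/(2+|x|)$. We apply it to sums through the subadditivity of $\min\{|\cdot|,b\}$.

**(B2)** We have $(\sqrt w-1)^2\le\psi(w)\lesssim(1+\log_+(1/w))(\sqrt w-1)^2$.

The lower bound is $\log\sqrt w\le\sqrt w-1$. The upper bound follows by checking the limits at $0$, $1$ and $\infty$. Consequently, for probability distributions,
$$\sum(\sqrt\mu-\sqrt{\mu'})^2\le\mathrm{KL}(\mu\|\mu')\lesssim\Big(1+\log\max\frac\mu{\mu'}\Big)\sum(\sqrt\mu-\sqrt{\mu'})^2 .$$

**(B3)** If $\mu(A)$ and $\mu'(A)$ differ by a factor of at least two, both are $\lesssim\mathrm{KL}(\mu\|\mu')$.

This is (B2) combined with data processing.

**(B4)** If $|\phi|\le b$ and $0<\eta\le1/(2b)$, then
$$\mathbb E_{\mu'}\phi\le\mathbb E_\mu\phi+\eta\,\mathrm{Var}_\mu\phi+\mathrm{KL}(\mu'\|\mu)/\eta .$$

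This follows from the Donsker–Varadhan inequality $\mathbb E_{\mu'}f\le\mathrm{KL}(\mu'\|\mu)+\log\mathbb E_\mu e^f$ and the bound $e^x\le1+x+x^2$ for $x\le1$. For $\phi\in[0,1]$ it gives $|\mathbb E_{\mu'}\phi-\mathbb E_\mu\phi|\le\frac12\mathbb E_\mu\phi+2\,\mathrm{KL}(\mu'\|\mu)$.

## Appendix C: Miscellaneous Results

### C.1 Proof of Lemma 3.1

We first find an environment $Q$ on the real tree with $V(Q)\le v$ and $D_p(P\|Q)\le\Gamma(P)$ for every $p$. If $V(P)\le v$, take $Q=P$.

Otherwise, suppose first that $P$ has full support. For small $\lambda$, the strategy $(\lambda,(1-\lambda v)g,g)$ is safe and has positive growth. So Lemma A.1(a) applies to $P$, for every shift $\varepsilon$. Replace each cemetery by a real continuation ending in the original outcome $0$. This gives an environment $Q_\varepsilon$ with $V(Q_\varepsilon)\le v+\varepsilon$ and $D_p(P\|Q_\varepsilon)\le\Gamma(P)$. Let $\varepsilon\to0$ along a convergent subsequence, and use lower semicontinuity of KL.

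For general $P$, apply this to $(1-x)P+xU$, where $U$ has full support. Then let $x\to0$, using the convexity of $\Gamma$ and the joint lower semicontinuity of KL.

Now suppose the rejection time $\tau$ has finite mean under $P$. By the chain rule, the divergence between the stopped experiments is at most $\Gamma(P)\,\mathbb E_P\tau$. Rejection has probability one under $P$ and at most $\delta$ under $Q$. So this divergence is at least $\log(1/\delta)$. ∎

### C.2 Proof of (2)

Put $a=\Delta/2$, $s=(\sigma_0+\sigma_1)/2$ and $\kappa=a/(s^2+a)$. Let $\mu_i$ be the mean of $y$ on arm $i$. Use
$$p_i=\frac{(1-\kappa)\sigma_i}{2s}+\frac\kappa2,\qquad E=\frac1{1-\kappa a}\Big(1+\frac{\kappa(y-\mu_i)}{2p_i}\Big).$$
This is the payoff of a strategy with stake $\kappa/(1-\kappa a)$. For $x\ge-b$ with $0\le b<1$, we have $\log(1+x)\ge x-x^2/(2(1-b))$. Taking $b=\kappa/(2p_i)$ on arm $i$ shows that the growth is at least
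$$\kappa a-\frac{\kappa^2s^2}{2(1-\kappa)}=\frac{a^2}{2(s^2+a)},$$
which is the right side of (2). ∎

### C.3 Proof of Theorem 5.4

Let $g$ be uniform on $K\ge8$ arms, and put $\phi=1/K$. There is one ordinary covariate value, with probability $1-\phi$, at which every arm gives $y=1$. There are also $S$ special values, each with probability $\phi/S$. For $i\in[K]^S$, the environment $P^i$ gives $y=1$ at the special value $s$ if arm $i_s$ is played, and $y=0$ otherwise.

Let $\theta^i$ have $\lambda=2$ and $\alpha=0$. It follows $g$ at the ordinary value and plays $i_s$ at $s$. Then
$$F(\theta^i;P^i)=\log2+\phi\log\phi .$$

Draw $i$ uniformly. On a visit to $s$ that follows $k$ earlier visits, any design plays $i_s$ with probability at most $(k+1)/K$. Hence, for some $i$, the expected number of rounds in which a special value meets its hidden arm is at most
$$T\phi\cdot\frac{T\phi/S+1}K\le\frac{T\phi}4 .$$

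Define $Q$ from this $P^i$ by two changes. Give the special values total probability $w=1/(2-\phi/2)$, shared equally. Make each hidden arm $\mathrm{Bernoulli}(1/4)$. Then $V(Q)=1-w+w\phi/4=\frac12$, so $\mathbb E_QW_T\le1$.

By the Donsker–Varadhan inequality and the chain rule,
$$\frac{\mathbb E_{P^i}\log W_T}T\le\phi\log\frac\phi w+(1-\phi)\log\frac{1-\phi}{1-w}+\frac\phi4\log4 .$$
We have $w\ge\frac12$. Since $\phi\le\frac18$, we also have $\log\frac1{1-w}\le\log2+\frac4{15}\phi$. So the right side is at most
$$\log2+\phi\log\phi-\frac78\cdot\frac{11}{15}\,\phi+\frac\phi4\log4\le F(\theta^i;P^i)-\frac\phi4 .$$
Finally, $K\le\frac98\sqrt{8T/S}$ gives $T\phi/4\ge\sqrt{ST}/13$. ∎
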